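\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{PB}{Problem}
\newtheorem{THM}{Theorem}
\newtheorem{LEM}{Lemma}
\newtheorem{CO}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{Acceleration Requires Oscillations:\\ An Optimal Trade-off for First-order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-correction terms are added to accelerated methods to suppress oscillations of the function value. Li, Shi and Song observed that this can slow convergence, and asked how the loss can be avoided. We determine, up to absolute constants, what suppressing oscillations must cost in any first-order method. Call an oracle query a \emph{setback} if its function value exceeds the best value seen before. With $N$ queries and at most $M$ setbacks, the optimal worst-case error is $\Theta(LR^2/(N(M+1)))$ for $L$-smooth convex functions with a minimizer within distance $R$. For strongly convex functions with large condition number $\kappa$, the optimal reduction of the error is $\exp(-\Theta(N/\kappa+\sqrt{NM/\kappa}))$. Thus gradient descent has the optimal order among all methods that never go uphill, and every method with Nesterov's rate has, in the worst case, setbacks at a constant fraction of its queries. The lower bounds hold for adaptive randomized algorithms. The upper bounds are attained by a simple deterministic scheme that switches between gradient correction and inertial motion.
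\end{abstract}

\section{Introduction}
Gradient descent decreases the objective at every step. Nesterov's accelerated method \cite{Nes83} does not, and Nesterov has argued that this relaxation property is the wrong basis for designing optimal methods \cite[Section 2.2]{Nes04}. The resulting oscillations are visible in the limiting ordinary differential equation (ODE) \cite{SBC}, and much work has gone into removing them. The main tools are restarts \cite{OC}, monotone safeguards \cite{BT}, line searches \cite{NGGD}, and the gradient correction, or Hessian-driven damping, $\nabla^2f(X_t)\dot X_t$ \cite{ACFR,SDJS}.

For a $\mu$-strongly convex function $f$, Li, Shi and Song \cite{LSS} studied the perturbed ODE
\begin{equation}\label{ode}
\ddot X_t+2\sqrt\mu\,\dot X_t+(1+\Delta_1)\nabla f(X_t)+\Delta_2\nabla^2f(X_t)\dot X_t=0
\end{equation}
and its discretizations. They found that the two perturbations pull in opposite directions. Increasing $\Delta_2$ calms the iterates but may slow them down, while increasing $\Delta_1$ restores speed but brings oscillations back. They asked whether the adverse effect of the gradient correction can be removed, and gave ranges of $(\Delta_1,\Delta_2)$ that retain acceleration. Behind their question lies one that does not depend on a particular equation.

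\begin{PB}\label{pb}
Are oscillations necessary for acceleration? If so, what is the best convergence rate of a first-order method that is allowed only a given amount of oscillation?
\end{PB}

The closest results known to us concern specific families of methods. The heavy-ball method does not accelerate \cite{GTD}, and the amount of gradient correction that constant-parameter momentum needs is now understood \cite{FT,PT}. Two-step accelerated methods show transient growth on quadratics \cite{MSJ}. Stepsize schedules that accelerate gradient descent \cite{AP} use long steps, which overshoot \cite{KS}. None of this excludes an adaptive method that is both fast and monotone. The classical lower bounds \cite{NY,Nes04} cover adaptive methods, but they give $LR^2/N^2$ whether or not the method is monotone. The safeguarded methods of \cite{BT,NGGD} report a monotone sequence, but they also evaluate $f$ at trial points where it may increase.

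In this paper we answer Problem~\ref{pb} by counting \emph{setbacks}, the oracle queries whose value exceeds the best earlier value. For smooth convex functions, the best possible factor of improvement over gradient descent is proportional to the number of setbacks. For strongly convex functions with condition number $\kappa$, if a fraction $p$ of the queries may be setbacks, the best linear rate per query is
\begin{equation}\label{law}
1-\Theta\Big(\frac1\kappa+\sqrt{\frac p\kappa}\Big).
\end{equation}
Gradient descent and Nesterov's method are the endpoints $p=0$ and $p=1$. To our knowledge, no oracle lower bound that depends on the monotonicity of the method was known before.

Our contributions are the following.
\begin{enumerate}
\item We give an algorithm that uses $N$ queries, has at most $M$ setbacks, and attains the two rates stated in the abstract (Theorem~\ref{th:upper}).
\item We prove matching lower bounds for all randomized algorithms (Theorem~\ref{th:lower}). In the convex case they remain true if only uphill steps, or only separate oscillations, are counted.
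\item We determine the size of the unavoidable setbacks. To halve the error of a strongly convex function in $N$ queries, $\sqrt\kappa\ll N\ll\kappa$, it is necessary and sufficient to have $\Theta(\kappa/N)$ setbacks, of total relative height $\Theta(\kappa/N^2)$ (Corollary~\ref{co:height}).
\end{enumerate}

\subsection*{Organization and notations}
Section~\ref{sec:model} examines oscillations in \eqref{ode} and defines the oracle model. Section~\ref{sec:upper} presents the algorithm, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} concludes.

We work in $\mathbb R^d$ with the Euclidean norm $\|\cdot\|$, and all algorithms start at $x_0=0$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $x^*$ for a minimizer and $f^*=f(x^*)$. The class $\cF(L,R)$ consists of the $L$-smooth convex functions with a minimizer of norm at most $R$. The class $\cS(\mu,L,\delta_0)$ consists of the $L$-smooth, $\mu$-strongly convex functions with $f(0)-f^*\le\delta_0$, and $\kappa=L/\mu$. Both classes include all dimensions $d$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

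\section{Oscillations of the perturbed ODE and of algorithms}\label{sec:model}
With $Z_t=X_t+(\dot X_t+\Delta_2\nabla f(X_t))/\sqrt\mu$, equation \eqref{ode} becomes
\begin{equation}\label{phase}
\left\{\begin{aligned}
\dot X_t&=\sqrt\mu\,(Z_t-X_t)-\Delta_2\nabla f(X_t),\\
\dot Z_t&=-\sqrt\mu\,(Z_t-X_t)-\frac{1+\Delta_1-\sqrt\mu\,\Delta_2}{\sqrt\mu}\,\nabla f(X_t).
\end{aligned}\right.
\end{equation}
The particle $X_t$ drifts toward a target $Z_t$, the gradient correction moves it downhill, and the gradient pushes the target. Only the drift can increase $f(X_t)$.

In continuous time, oscillations can be removed for free. If $2\sqrt\mu\,\Delta_2=1+\Delta_1$ and $Z_0=X_0$, then $Z_t=X_t$ for all $t$, and \eqref{phase} is the gradient flow $\dot X_t=-\Delta_2\nabla f(X_t)$. The error then decreases monotonically and is $O(e^{-(1+\Delta_1)\sqrt\mu\,t})$. However, the explicit discretization of this flow is gradient descent, which needs of order $\kappa$ steps to halve the error. Problem~\ref{pb} must therefore be posed in terms of oracle calls.

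An \emph{algorithm} chooses each query $x_k$, $k\ge1$, as a measurable function of a random seed and the earlier answers $(f(x_i),\nabla f(x_i))$, $i<k$. It knows the dimension and the parameters of the class. Its error after $N$ queries is
\[
\err_N=\min_{0\le k\le N}f(x_k)-f^*.
\]
The query $x_k$ is a \emph{setback} if $f(x_k)>\min_{i<k}f(x_i)$, and the difference is its \emph{height}. It is an \emph{uphill step} if $f(x_k)>f(x_{k-1})$. An \emph{oscillation} is a maximal run of consecutive setbacks. Every oscillation begins with an uphill step, so
\begin{equation}\label{counts}
\#\{\text{oscillations}\}\le\#\{\text{uphill steps}\}\le\#\{\text{setbacks}\}.
\end{equation}
All evaluations count as queries, including rejected trial points and those inside a line search. For the symplectic schemes of \cite{LSS}, the queries are the iterates. An output that was never queried can be appended as a last query. This increases $N$ and the counts in \eqref{counts} by at most one, and affects only the constants below.

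\section{Optimization algorithms with few setbacks}\label{sec:upper}
Running Nesterov's method for $M$ steps and gradient descent for the rest guarantees an error of order $LR^2/(N+M^2)$. To do better, we perform the three motions in \eqref{phase} one at a time and choose among them by feedback. While the gradient is large, we take gradient steps. Once it is small, we drift a short distance toward the target. We move the target only when the drift fails.

The split into large and small gradients follows the linear-coupling argument of Allen-Zhu and Orecchia \cite{AO}, and serious and null steps come from bundle methods \cite{LNN,DG}. The additional point here is that a failure over a \emph{shorter} distance permits a \emph{longer} move of the target.

\begin{algorithm}
\caption{$\textsc{Halve}(x,z,\delta,D,n)$}\label{alg}
\begin{algorithmic}[1]
\State Set $m=\lceil 12LD^2/(n\delta)\rceil$ and $a=n/(6L)$.
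\While{fewer than $2n$ serious steps and fewer than $m$ null steps have been made}
\If{$\|\nabla f(x)\|^2\ge L\delta/n$}
\State Query $y=x-\nabla f(x)/L$. The step is serious.
\Else
\State Query $y=x+(z-x)/n$. The step is serious if $f(y)\le f(x)-\delta/(2n)$.
\State Otherwise the step is null; in that case set $z\gets z-a\nabla f(y)$.
\EndIf
\State If $f(y)\le f(x)$, set $x\gets y$.
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

We use the following standard facts about $L$-smooth convex functions \cite{Nes04,Beck}. First,
\begin{equation}\label{interp}
\ip{\nabla f(y)}{y-x}\ge f(y)-f(x)+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .
\end{equation}
Second, a gradient step of size $1/L$ decreases $f$ by at least $\|\nabla f(x)\|^2/(2L)$. After $k$ such steps the error is at most $LR^2/(2k)$ on $\cF(L,R)$, and at most $e^{-k/\kappa}\delta_0$ on $\cS(\mu,L,\delta_0)$.

\begin{THM}\label{th:halve}
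Let $f$ be convex and $L$-smooth, let $\delta,D>0$, and let $n\ge2$ be an integer. Suppose that $x$ is the best point queried so far, $f(x)-f^*\le2\delta$, and $\|z-x^*\|\le D$. Then Algorithm~\ref{alg} returns a point with error at most $\delta$. It makes at most $2n+m$ queries and has at most $m$ setbacks, whose heights sum to at most $3\delta m/n$.
\end{THM}
\begin{proof}
The point $x$ remains the best point queried, and each serious step decreases $f(x)$ by at least $\delta/(2n)$. Hence only null steps can be setbacks, which gives the two counts.

Consider a null step. Put $g=\nabla f(y)$, $h=g-\nabla f(x)$ and
\[
S=\delta+n\big(f(y)-f(x)\big)+\frac{n-1}{2L}\|h\|^2 .
\]
We have $f(y)-f(x)>-\delta/(2n)$ and $\|\nabla f(x)\|^2<L\delta/n$. With the Cauchy--Schwarz inequality, these give
\begin{equation}\label{S}
S>\frac\delta2+\frac n{4L}\|h\|^2\ge\frac n{2L}\Big(\|\nabla f(x)\|^2+\frac12\|h\|^2\Big)\ge a\|g\|^2 .
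\end{equation}
Since $z-y=(n-1)(y-x)$, convexity and \eqref{interp} yield
\[
\ip g{z-x^*}=\ip g{y-x^*}+(n-1)\ip g{y-x}\ge S+\big(f(x)-f^*-\delta\big).
\]
Therefore the new target $z^+=z-ag$ satisfies
\begin{equation}\label{lyap}
\|z^+-x^*\|^2\le\|z-x^*\|^2-aS-2a\big(f(x)-f^*-\delta\big).
\end{equation}

Suppose the returned point has error greater than $\delta$. Then $f(x)-f^*>\delta$ throughout. There cannot have been $2n$ serious steps, because they decrease $f$ by at least $\delta$. So there were $m$ null steps. By \eqref{S} and \eqref{lyap}, they decrease $\|z-x^*\|^2$ by more than $ma\delta/2\ge D^2$, a contradiction.

Finally, $S>0$ at every null step, and at a setback $S$ is at least $n$ times its height. Summing \eqref{lyap} and using $f(x)\ge f^*$ gives $\sum S\le D^2/a+2\delta m\le3\delta m$. This proves the bound on the heights.
\end{proof}

We now call Algorithm~\ref{alg} repeatedly. For integers $N\ge1$ and $0\le M\le N$, define
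\[
\psi=\frac N\kappa+\sqrt{\frac{NM}\kappa}.
\]

\begin{THM}\label{th:upper}
For each of the two classes there is a deterministic algorithm that makes at most $N$ queries, has at most $M$ setbacks, and satisfies
\[
\err_N\le\frac{CLR^2}{N(M+1)}\quad\text{on }\cF(L,R),\qquad
\err_N\le2e^{-c\psi}\delta_0\quad\text{on }\cS(\mu,L,\delta_0).
\]
\end{THM}
\begin{proof}
\emph{Convex case.} If $M<103$, use gradient descent. Otherwise let $q=\lfloor N/M\rfloor$, let $J\ge0$ be the largest integer with $103\cdot2^{J/2}\le M$, and put $\epsilon_j=2^{-j}LR^2/(2q)$. Take $q$ gradient steps, which leave an error of at most $\epsilon_0$. Then, for $j=1,\dots,J$, call
\[
\textsc{Halve}\big(x,\,0,\,\epsilon_j,\,R,\,\lceil q2^{j/2}\rceil\big).
\]
In call $j$ we have $2\le n\le2q2^{j/2}$ and $m\le25\cdot2^{j/2}$. Since $\sum_{j=1}^J2^{j/2}\le3.5\cdot2^{J/2}$, there are at most $88\cdot2^{J/2}\le M$ setbacks and at most $103q2^{J/2}\le N$ queries. As $2^J>M^2/(2\cdot103^2)$ and $q\ge N/(2M)$, the error is at most $\epsilon_J\le2\cdot103^2LR^2/(NM)$.

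\emph{Strongly convex case.} If $M\le N/\kappa$, then $\psi\le2N/\kappa$ and gradient descent suffices. Otherwise put
\[
\tau=\sqrt{\kappa N/M}\in[\sqrt\kappa,\kappa],\qquad n=\lfloor\tau\rfloor+1,\qquad J=\lfloor N/(53\tau)\rfloor .
\]
For $j=1,\dots,J$, call \textsc{Halve} with $z=x$, $\delta=2^{-j}\delta_0$ and $D^2=4\delta/\mu$. Strong convexity gives $\|z-x^*\|\le D$. Here $2\le n\le2\tau$ and $m=\lceil48\kappa/n\rceil\le49\kappa/\tau\le49\tau$. So there are at most $53\tau J\le N$ queries and at most $49\kappa J/\tau\le M$ setbacks. The error is at most $2^{-J}\delta_0$, and $N/\tau=\sqrt{NM/\kappa}\ge\psi/2$.
\end{proof}

\begin{remark}\label{rem:p}
In the strongly convex case, $n$ and $m$ depend on $(N,M)$ only through $p=M/N$. The algorithm can thus be run indefinitely. It then has the rate \eqref{law}, and its long-run fraction of setbacks is at most $p$.
\end{remark}

\section{Lower bounds for arbitrary algorithms}\label{sec:lower}
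We begin with the picture behind the proof. A particle descends a ramp that ends at a wall. The position of the wall is unknown, and the way forward is seen only on touching it. With $m$ orthogonal ramps of slope $\sqrt m$, the function can fall by a constant within a constant distance. If the function is $L$-smooth, each corner is rounded over a range of values of order $m/L$. To notice a wall before climbing it, the particle can therefore descend only about $m/L$ per query. It must either spend about $L/m$ queries in total or bounce off a constant fraction of the $m$ walls.

Two further points need care. A randomized algorithm must face a function fixed in advance, so we place the walls at random. Also, an algorithm might keep its values artificially high and release the surplus gradually to mask the bounces. We prevent this by making each scale of the function invisible from high values.

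Smoothed maxima of affine functions with hidden directions are a classical source of lower bounds \cite{NY,GN}, and random directions are the standard way to handle randomized algorithms \cite{WS,DiG}. The random walls and their analysis are what we add to that technique.

\subsection{A random function made of ramps and walls}
Fix integers $J,m,q\ge1$ and a number $\nu\in[0,1/200]$. Put
\[
K=101,\qquad\theta=10^{-4},\qquad\gamma=\frac1{1000mq},\qquad\Gamma=2K\sqrt m,\qquad\Lambda=\frac{\Gamma^2}\gamma=4000K^2m^2q .
\]
Let $e_1,\dots,e_{2Jm}$ be a uniformly random orthonormal system in $\mathbb R^d$, and write $u_j=e_{2j-1}$ and $v_j=e_{2j}$. Independently, let $\xi_1,\dots,\xi_{Jm}$ be independent and uniform on $[1/m,K/m]$. Define the norms
\[
|y|_\ell=\max\Big\{\|y\|,\ \sqrt m\max_{i\le\ell}|\ip{e_i}y|\Big\},\qquad|y|=|y|_{2Jm},
\]
with $|y|_0=\|y\|$. The \emph{stages} $j=1,\dots,Jm$ are grouped into \emph{epochs} $I_r=\{rm+1,\dots,(r+1)m\}$, $0\le r<J$. For $j\in I_r$, let $b_j=2-(j-1-rm)/m$. The \emph{ramp} and the \emph{wall} of stage $j$ are
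\[
a_j(y)=b_j-\sqrt m\,\ip{u_j}y,\qquad w_j(y)=b_j-\xi_j+K\sqrt m\,\ip{u_j-v_j}y .
\]
We also put $\beta_j=b_j-\frac K{(K+1)m}$, so that
\begin{equation}\label{levels}
b_j-\frac1m\ge1,\qquad\beta_j-\Big(b_j-\frac1m\Big)=\frac1{102m}>9\gamma .
\end{equation}
Each epoch has a center $c_r$ and a local variable $y_r$:
\[
c_0=0,\qquad c_{r+1}=c_r+\frac{\theta^r}{\sqrt m}\sum_{j\in I_r}(3u_j+4v_j),\qquad y_r(x)=\theta^{-r}(x-c_r).
\]
Finally, define
\begin{align*}
\Phi_r(y)&=\max\Big\{-1,\ |y|-7,\ \max_{j\in I_r}a_j(y),\ \max_{j\in I_r}w_j(y)\Big\},\\
F(x)&=\max_{0\le r<J}\theta^{2r}\Big(\Phi_r(y_r(x))+\frac\nu2\|y_r(x)\|^2\Big),\\
f(x)&=\min_p\Big\{F(p)+\frac\Lambda2\|p-x\|^2\Big\}.
\end{align*}
The function $F$ is coercive and $\nu$-strongly convex. By standard properties of the Moreau envelope \cite{Beck}, $f$ is $\Lambda$-smooth and $\frac{\nu\Lambda}{\nu+\Lambda}$-strongly convex, and it has the same minimizers and minimum value as $F$.

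For $r<r'\le J$, the vector $z=y_r(c_{r'})$ satisfies
\begin{equation}\label{centers}
|z|\le6,\qquad\Phi_r(z)=-1 .
\end{equation}
Indeed, $\|z\|\le5/\sqrt{1-\theta^2}$ and $\sqrt m|\ip{e_i}z|\le4$, while $a_j(z)=b_j-3$ and $w_j(z)\le2-K$ for $j\in I_r$. Thus $F(c_J)\le(-1+18\nu)\theta^{2J-2}$. Since also $F(x)\ge\max\{-1,\|x\|-7\}$, we obtain
\begin{equation}\label{fstar}
-1\le f^*\le-0.9\,\theta^{2J-2},\qquad\|x^*\|\le7 .
\end{equation}

We view $F$ as the maximum of finitely many \emph{pieces} $\theta^{2r}(\varphi(y_r)+\frac\nu2\|y_r\|^2)$. Here $\varphi$ is the constant $-1$, the function $\|\cdot\|-7$, a \emph{box} function $\sqrt m|\ip{e_i}\cdot|-7$, or a ramp or wall of epoch $r$.

Call an integer $0\le\ell<2Jm$ a \emph{state}. Its stage $j$ and epoch $r$ are those of $e_{\ell+1}$. We associate the following objects with it.
\begin{itemize}
\item $F^\ell$ is the maximum of those pieces of epochs $0,\dots,r$ that involve only $e_1,\dots,e_\ell$. Note that $c_0,\dots,c_r$ involve only these vectors.
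\item $f^\ell\le f$ is the Moreau envelope of $F^\ell$ with the same $\Lambda$, and $p^\ell(x)$ is the minimizer in its definition. The map $p^\ell$ is continuous, and $\Lambda(x-p^\ell(x))\in\partial F^\ell(p^\ell(x))$.
\item The \emph{next piece} $\phi_\ell$ is the piece of the ramp $a_j$ if $\ell=2j-2$, and of the wall $w_j$ if $\ell=2j-1$.
\end{itemize}
We also set $f^{2Jm}=f$. With $\varepsilon=\gamma/(20K)$, a point $p$ is \emph{$\ell$-generic} if
\[
\sqrt m\,|\ip{e_i}p|\le\varepsilon\,\mathrm{dist}\big(p,\mathrm{span}\{e_1,\dots,e_\ell\}\big)\qquad\text{for all }i>\ell .
\]

\emph{Units.} Whenever an epoch $r$ is fixed, we measure function values in units of $\theta^{2r}$ and distances in units of $\theta^r$. This leaves $\Lambda$ and $\nu$ unchanged.

The first lemma shows that the pieces can only be discovered in order.

\begin{LEM}\label{lem:hide}
Let $\ell$ be a state with stage $j$ and epoch $r$, and let $p$ be $\ell$-generic. Then every piece other than $\phi_\ell$ and those of $F^\ell$ is strictly smaller at $p$ than $\max\{F^\ell(p),\phi_\ell(p)\}$. In particular this maximum equals $F(p)$. Moreover, $F(p)\ge\beta_j-\gamma$.
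\end{LEM}
\begin{proof}
For $r'\le r$ and $i>\ell$, genericity gives $\sqrt m|\ip{e_i}{y_{r'}(p)}|\le\varepsilon\|y_{r'}(p)\|$. So every omitted box function of these epochs is strictly below $\max\{-1,\|y_{r'}(p)\|-7\}$. Writing $y=y_r(p)$, we also get $|y|=|y|_\ell$.

Let $T$ be the maximum of $\varphi(y)$ over $\phi_\ell$ and the pieces of epoch $r$ in $F^\ell$. The remaining ramps and walls of epoch $r$ involve only vectors $e_i$ with $i>\ell$. At $y$ they are at most
\[
b_j-1/m+2K\varepsilon\|y\|=b_j-1/m+\gamma\|y\|/10 .
\]
If $\|y\|>10$, then $T\ge\|y\|-7$, which exceeds both this bound and $\beta_j$. If $\|y\|\le10$, we claim that $T\ge\beta_j-\gamma$. When $\phi_\ell$ is a ramp, $T\ge a_j(y)\ge b_j-\gamma$. When it is a wall,
\[
T\ge\frac{Ka_j(y)+w_j(y)}{K+1}=b_j-\frac{\xi_j+K\sqrt m\,\ip{v_j}y}{K+1}\ge\beta_j-\gamma .
\]
By \eqref{levels}, $\beta_j-\gamma>b_j-1/m+\gamma$. In all cases, therefore, $T\ge\beta_j-\gamma\ge1$, and $T$ strictly exceeds the remaining ramps and walls of epoch $r$.

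It remains to treat an epoch $r'>r$. We have $T\ge\max\{1,|y|-7\}\ge|y|/16+1/2$. Put $\vartheta=\theta^{r'-r}\le\theta$ and $z=y_r(c_{r'})$, so that $y_{r'}(p)=(y-z)/\vartheta$. Using $\Phi_{r'}\le2+2K|\cdot|$ and \eqref{centers}, each piece of epoch $r'$ is at most
\[
2\theta^2+2K\theta(|y|+6)+\frac\nu2\|y-z\|^2
\le\frac\nu2\|y\|^2+(2K\theta+6\nu)|y|+2\theta^2+12K\theta+18\nu
\]
at $p$. Since $2K\theta+6\nu<1/16$ and $2\theta^2+12K\theta+18\nu<1/2$, this is less than $T+\frac\nu2\|y\|^2$.
\end{proof}

The origin is $0$-generic, so $f(0)\le F(0)=2$. With \eqref{fstar}, this gives
\begin{equation}\label{gap}
f(0)-f^*\le3 .
\end{equation}
The second lemma shows that, at low values, smoothing has an effect of order $\gamma$ only. This holds even though the earlier epochs are much steeper.

\begin{LEM}\label{lem:smooth}
Let $\ell$ be a state with epoch $r$, let $x\in\mathbb R^d$, and put $p=p^\ell(x)$.
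\begin{enumerate}
\item[(i)] If $F^\ell(p)<3$, then $\|x-p\|\le\Gamma/\Lambda$ and $f^\ell(x)\le F^\ell(p)+\gamma$.
\item[(ii)] If $F(p)<3$, then $f(x)\le F(p)+\gamma$.
\item[(iii)] If $p$ is $\ell$-generic, then $f(x)\ge\min\{3,F(p)-2\gamma\}$.
\end{enumerate}
\end{LEM}
\begin{proof}
If $F^\ell(p)<3$, then $p$ lies in the open set $\Omega=\{|y_r|_\ell<10\}$. For $r'<r$ we have $y_{r'}=y_{r'}(c_r)+\theta^{r-r'}y_r$. Every $\varphi$ occurring in $F^\ell$ is $2K$-Lipschitz for $|\cdot|_\ell$. By \eqref{centers}, the pieces of epoch $r'$ in $F^\ell$ are thus bounded above on $\Omega$ by
\[
\theta^{2(r'-r)}\big(-1+20K\theta+49\nu/2\big)<-1 .
\]
So only pieces of epoch $r$ are active on $\Omega$. Their subgradients there have norm at most $\sqrt2K\sqrt m+10\nu\le\Gamma$. Hence $\|x-p\|\le\Gamma/\Lambda$ and $\frac\Lambda2\|x-p\|^2\le\gamma/2$. This proves (i), and (ii) follows because $F^\ell\le F$.

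For (iii), note that $f(x)\ge f^\ell(x)\ge F^\ell(p)$. By Lemma~\ref{lem:hide}, it remains to consider the case $F^\ell(p)<3$ and $F(p)=\phi_\ell(p)$. Then $\|\nabla\phi_\ell(p)\|\le\Gamma$. The convexity of $\phi_\ell\le F$ and part (i) give
\[
f(x)\ge\min_{p'}\Big\{F(p)-\Gamma\|p'-p\|+\frac\Lambda2\|p'-x\|^2\Big\}\ge F(p)-\frac{3\Gamma^2}{2\Lambda}\ge F(p)-2\gamma .\qedhere
\]
\end{proof}

\subsection{Counting the setbacks}
\begin{THM}\label{th:hard}
Let $N\le Jmq/4$, and let $d$ be sufficiently large; a polynomial in $J,m,q$ suffices. Run any algorithm on the random function $f$. With probability at least $1/2$, at least one of the following holds.
\begin{enumerate}
\item[(I)] $\err_N\ge1.9\,\theta^{2J-2}$.
\item[(II)] More than $Jm/4$ of the queries $x_1,\dots,x_N$ are setbacks of height greater than $\gamma\theta^{2J-2}$. If $\nu\le1/(20000m)$, there are also more than $Jm/4$ oscillations.
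\end{enumerate}
\end{THM}
\begin{proof}
\emph{Step 1: a simulated oracle.} Start with $\ell=0$. Given a query $x$, and as long as $\ell<2Jm$, \emph{test} the state $\ell$: put $p=p^\ell(x)$ and check whether $\phi_\ell(p)\ge F^\ell(p)$. If so, increase $\ell$ by one and test again. When a test fails or $\ell=2Jm$, answer the query using $f^\ell$. We run the algorithm against this oracle on $x_0,\dots,x_N$.

Let $\mathcal G$ be the event that, in every test, $p^\ell(x)$ is $\ell$-generic. On $\mathcal G$, Lemma~\ref{lem:hide} shows that a failed test implies $F=F^\ell$ near $p^\ell(x)$. Since $F\ge F^\ell$ and $p^\ell$ is continuous, $f=f^\ell$ near $x$. So on $\mathcal G$ the simulated run is the true run.

To bound the probability of $\mathcal G$, prescribe states $\ell_0\le\dots\le\ell_{k-1}\le\ell$. Let $x_k$ be the query made when each earlier query $i$ is answered using $f^{\ell_i}$. Then $p^\ell(x_k)$ is determined by the seed, the $\xi_j$, and $e_1,\dots,e_\ell$. Given these, each $e_i$ with $i>\ell$ is uniform on the unit sphere of a space of dimension $d-\ell$. By the spherical cap bound \cite[Lemma 2.2]{Ball}, it violates the genericity inequality with probability at most $2\exp(-(d-\ell)\varepsilon^2/(2m))$. There are at most $(N+1)(2Jm)^{N+2}$ choices of $k$, of the prescribed states, and of $i$. A union bound gives $\Pr(\mathcal G)\ge5/6$ for polynomially large $d$.

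We say that stage $j$ \emph{opens} at the query $k_0$ during which $\ell$ becomes $2j-1$, and \emph{closes} at the query $k_1\ge k_0$ during which $\ell$ becomes $2j$. When discussing a stage, we use the units of its epoch. By Lemma~\ref{lem:hide}, Lemma~\ref{lem:smooth}(iii) and \eqref{levels}, on $\mathcal G$ every query that tests a state of stage $j$ satisfies
\begin{equation}\label{floor}
f(x_k)\ge\beta_j-3\gamma\ge1 .
\end{equation}
This bound is larger for the earlier stages of the same epoch, and it is at least $\theta^{-2}$ for earlier epochs. Hence \eqref{floor} holds for every query up to and including the one that closes stage $j$.

\emph{Step 2: a stage opens at a low value.} We claim that on $\mathcal G$,
\begin{equation}\label{open}
f(x_{k_0})\le b_j+50\nu+2\gamma\le5/2,\qquad\text{and the stage does not close at }k_0 .
\end{equation}
Put $x=x_{k_0}$, $p=p^{2j-2}(x)$ and $y=y_r(p)$. The successful test gives $\|y\|-7\le a_j(y)\le2+\varepsilon\|y\|$, so $\|y\|\le10$. Therefore $F(p)=\phi_{2j-2}(p)\le b_j+\gamma+50\nu$. Lemma~\ref{lem:smooth}(ii) now gives the inequality in \eqref{open}.

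Next, $p'=p^{2j-1}(x)$ satisfies $F^{2j-1}(p')\le f(x)<3$. Applying Lemma~\ref{lem:smooth}(i) to both states yields $\|p'-p\|\le2\Gamma/\Lambda$. The affine function $w_j-a_j$ is $\Gamma$-Lipschitz, and by genericity it is at most $-1/m+2\gamma$ at $y$. At $y_r(p')$ it is thus at most $-1/m+4\gamma<0$. So the next test fails, as claimed.

\emph{Step 3: a wall is rarely met gently.} Let $\rho_k$ be the least value returned up to query $k$. If stage $j$ closes, let
\[
V=\phi_{2j-1}\big(p^{2j-1}(x_{k_1})\big)
\]
be the value of the wall in the successful test. Call the stage \emph{lucky} if it closes and
\begin{equation}\label{lucky}
k_0<k_1\le k_0+q,\qquad\rho_{k_0}\le\frac52,\qquad\rho_{k_0}-\frac8m\le V\le\rho_{k_1-1}+3\gamma .
\end{equation}
We show, without conditioning on $\mathcal G$, that each stage is lucky with probability at most $1/12$.

Fix all the randomness except $\xi_j$. This determines whether the stage opens, and when. If it opens, define a reference run by answering all queries from $k_0$ onward using $f^{2j-1}$. The reference run does not depend on $\xi_j$. Let $h_k$ be its values and $\rho'_k$ their running minimum. Its query $k$ gives the wall value $W_k-\xi_j$, where $W_k$ does not depend on $\xi_j$. If the stage closes at $k>k_0$, the simulated and reference runs have the same queries up to $k$ and the same answers up to $k-1$.

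Suppose the stage is lucky and $k_1=k$. The successful test and \eqref{lucky} give
\[
F^{2j-1}(p^{2j-1}(x_k))\le V<3 .
\]
By Lemma~\ref{lem:smooth}(i), $V\ge h_k-\gamma\ge\rho'_k-\gamma$. Setting $\bar\rho_k=\max\{\rho'_k,\rho'_{k_0}-8/m\}$, we obtain
\[
\bar\rho_k-\gamma\le W_k-\xi_j\le\bar\rho_{k-1}+3\gamma .
\]
This confines $\xi_j$ to an interval of length $\bar\rho_{k-1}-\bar\rho_k+4\gamma$. The sum over $k_0<k\le\min\{k_0+q,N\}$ telescopes. The stage is therefore lucky with probability at most
\[
\frac{8/m+4q\gamma}{(K-1)/m}=\frac{8.004}{100}<\frac1{12}.
\]

\emph{Step 4: counting.} By Step 3 and Markov's inequality, fewer than $Jm/4$ stages are lucky with probability at least $2/3$. Assume this and $\mathcal G$; together they have probability at least $1/2$.

If some stage does not close, then every query tests a state. In this case \eqref{floor} and \eqref{fstar} give (I).

Suppose all stages close. By \eqref{open}, their intervals $(k_0,k_1]$ are nonempty and disjoint. By Lemma~\ref{lem:hide}, $V$ equals the value of $F$ at the tested point. Every stage that is not lucky falls into one of three cases.
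\begin{itemize}
\item $k_1-k_0>q$. There are at most $N/q\le Jm/4$ such stages.
\item $V<\rho_{k_0}-8/m$. Lemma~\ref{lem:smooth}(ii) gives $\rho_{k_1}<\rho_{k_0}-7/m$. Between the first opening and the last closing of an epoch, $\rho_k$ stays in $[1,5/2]$, by \eqref{floor} and \eqref{open}. Each epoch thus contains at most $3m/14<m/4$ such stages.
\item $V>\rho_{k_1-1}+3\gamma$. Since $\rho_{k_1-1}\le5/2$, Lemma~\ref{lem:smooth}(iii) gives $f(x_{k_1})>\rho_{k_1-1}+\gamma$. The stage closes with a setback of height greater than $\gamma$.
\end{itemize}
Hence the third case occurs more than $Jm/4$ times, which is the first assertion of (II).

Now let $\nu\le1/(20000m)$, so that $50\nu+5\gamma<1/(102m)$. By \eqref{levels}, \eqref{floor} and \eqref{open}, the value at the opening of stage $j+1$ is strictly below all values up to the closing of stage $j$. This is also true across epochs, because $5\theta^2/2<1$. So a query that is not a setback lies strictly between any two closings. The setbacks just found thus belong to different oscillations.
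\end{proof}

\subsection{Optimality of the trade-off}
Put $\kappa_0=10^{10}$. We have made no attempt to optimize the constants.

\begin{THM}\label{th:lower}
Let $N\ge1$ and $0\le M\le N$ be integers.
\begin{enumerate}
\item[(a)] Suppose that, on every $f\in\cF(L,R)$, an algorithm has at most $M$ oscillations in expectation among its first $N$ queries. Then for some $f\in\cF(L,R)$,
\[
\mathbb E\,\err_N\ge\frac{cLR^2}{N(M+1)} .
\]
\item[(b)] Let $\kappa\ge\kappa_0$. Suppose that, on every $f\in\cS(\mu,L,\delta_0)$, an algorithm has at most $M$ setbacks in expectation among its first $N$ queries. Then for some $f\in\cS(\mu,L,\delta_0)$,
\[
\mathbb E\,\err_N\ge c\,e^{-C\psi}\delta_0 .
\]
\end{enumerate}
\end{THM}
\begin{proof}
In both parts we apply Theorem~\ref{th:hard} with $Jm\ge16(M+1)$, after a deterministic rescaling of $f$. By Markov's inequality, (II) then has probability at most $1/4$, so (I) has probability at least $1/4$. The resulting bound on the expected error holds on average over $f$, hence for some fixed $f$.

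(a) Take $\nu=0$, $J=1$, $m=16(M+1)$ and $q=\lceil4N/m\rceil$. Then $\Lambda\le CN(M+1)$. By \eqref{fstar}, the function $x\mapsto\frac{LR^2}{49\Lambda}f(7x/R)$ belongs to $\cF(L,R)$. This proves the bound.

(b) Take $\nu=1/200$. With $\kappa'=\kappa/\kappa_0\ge1$, put
\[
q=\Big\lfloor\min\Big\{\kappa',\frac{2N}{M+1}\Big\}\Big\rfloor,\qquad
m=\big\lfloor\sqrt{\kappa'/q}\,\big\rfloor,\qquad
J=\Big\lceil\frac{32N}{mq}\Big\rceil .
\]
These are positive integers with $N\le Jmq/4$ and $Jm\ge16(M+1)$. The condition number of $f$ is at most $1+\Lambda/\nu\le\kappa_0m^2q\le\kappa$. Choose $\sigma>0$ so that $\frac{\delta_0\sigma^2}3\cdot\frac{\nu\Lambda}{\nu+\Lambda}=\mu$. By \eqref{gap}, the function $x\mapsto\frac{\delta_0}3f(\sigma x)$ then belongs to $\cS(\mu,L,\delta_0)$. The expected error is at least $c\,\theta^{2J}\delta_0$. Finally, $mq\ge\frac12\sqrt{\kappa'q}$, so
\[
J\le1+\frac{91N}{\kappa'}+64\sqrt{\frac{N(M+1)}{\kappa'}}\le C(1+\psi).\qedhere
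\]
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} give the two optimal rates. By \eqref{counts}, the convex rate is the same whether $M$ bounds oscillations, uphill steps or setbacks. The next corollary, together with Remark~\ref{rem:p}, establishes \eqref{law}.

\begin{CO}\label{co:rate}
Let $\kappa\ge\kappa_0$. Suppose an algorithm satisfies $\mathbb E\,\err_N\le Ae^{-\alpha N}\delta_0$ on $\cS(\mu,L,\delta_0)$ for all $N$, where $A$ may depend on $\kappa$. Let $M_N$ be its worst-case expected number of setbacks in $N$ queries, and let $p=\liminf_N M_N/N$. Then
\[
\alpha\le C\big(1/\kappa+\sqrt{p/\kappa}\big).
\]
\end{CO}
\begin{proof}
Apply Theorem~\ref{th:lower}(b) with $M=\lceil M_N\rceil$. Take logarithms, divide by $N$, and pass to the limit along a subsequence with $M_N/N\to p$.
\end{proof}

The schemes in \cite[Algorithm 1]{LSS} have $\alpha\ge c/\sqrt\kappa$. For large $\kappa$, a constant fraction of their iterates are therefore setbacks in the worst case. Corollary~\ref{co:rate} shows that every other choice of $\Delta_1$, $\Delta_2$ and the step size that retains this rate has the same property. This includes time-varying, adaptive and random choices.

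The same construction determines the height of the setbacks.

\begin{CO}\label{co:height}
Let $C\sqrt\kappa\le N\le c\kappa$. Some algorithm guarantees $\err_N\le\delta_0/2$ on $\cS(\mu,L,\delta_0)$ with $O(\kappa/N)$ setbacks of total height $O(\delta_0\kappa/N^2)$. Conversely, every algorithm with this guarantee has, on some function of the class and with probability at least $1/2$, $\Omega(\kappa/N)$ setbacks, each of height $\Omega(\delta_0/N)$.
\end{CO}
\begin{proof}
For the first claim, use Theorem~\ref{th:halve} with $x=z=0$, $\delta=\delta_0/2$, $D^2=4\delta/\mu$ and $n=\lfloor N/4\rfloor$. The assumptions on $N$ give $m=\lceil48\kappa/n\rceil\le N/2$ and $m=O(\kappa/N)$.

For the second, use Theorem~\ref{th:hard} with $J=1$, $\nu=1/200$, $m=\lfloor\kappa/(8\kappa_0N)\rfloor$ and $q=\lceil4N/m\rceil\le8N/m$. Then $\kappa_0m^2q\le\kappa$, and we rescale as in Theorem~\ref{th:lower}(b). Alternative (I) is excluded because $1.9/3>1/2$. The heights in (II) exceed $\gamma\delta_0/3\ge\delta_0/(24000N)$.
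\end{proof}

\begin{remark}\label{rem:osc}
In the last argument one may instead take $\nu=1/(20000m)$. The condition number is then at most $100\kappa_0m^3q\le800\kappa_0m^2N$. With $m$ of order $\sqrt{\kappa/N}$, this forces $\Omega(\sqrt{\kappa/N})$ \emph{separate oscillations} on a strongly convex function, that is, $\Omega(\kappa^{1/4})$ at the accelerated rate. We have not proved a matching upper bound for this count.
\end{remark}

\begin{remark}
Step 1 of Theorem~\ref{th:hard} shows that $f=f^\ell$ on a neighborhood of each query. The lower bounds therefore also hold if the oracle returns further local information, such as the Hessian where it exists. On these classes, computing the Hessian-driven damping exactly cannot improve the trade-off.
\end{remark}

\section{Conclusion}\label{sec:end}
The tension between speed and oscillation seen in the discretizations of \eqref{ode} is present in every first-order method. On smooth convex functions, $M$ oscillations allow an improvement of order $M+1$ over gradient descent, and no more. On strongly convex functions, a fraction $p$ of setbacks allows the rate \eqref{law}, and no better. Switching between gradient correction and inertial drift attains both limits.

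Our lower bounds have large constants and require high dimension. The sharp constants, the trade-off in fixed dimension, and the optimal number of separate oscillations for strongly convex functions (Remark~\ref{rem:osc}) remain open.

\end{document}
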